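# On the hardness of fitting arbitrarily underdispersed Conway–Maxwell–Poisson regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the mean-parametrized Conway–Maxwell–Poisson regression model with log link can be fitted in polynomial time, for worst-case data with an unrestricted number of covariates. For each fixed dispersion $\nu>1$, ordinary Poisson regression attains $\nu$ times the optimal deviance, up to an additive term per observation that is logarithmic in the count. Unless P = NP, no polynomial-time algorithm attains a smaller factor, even with an additive term linear in the counts. If the dispersion is estimated, then attaining any constant factor of the optimal negative log-likelihood is NP-hard, even when all counts are 0 or 1. This second bound holds for every arbitrarily underdispersed model that is a full-support natural exponential family at each dispersion. In contrast, the stationary gamma-count distribution, which is also mean-parametrized and arbitrarily underdispersed, is shown to have a concave log-likelihood for each fixed shape $\nu\ge1$.

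## 1. Introduction

The Conway–Maxwell–Poisson (CMP) distribution with mean $\mu>0$ and dispersion $\nu\ge0$ has probability mass function (pmf)
$$
p_\nu(y;\mu)=\frac{a_y\lambda^y}{Z(\lambda)},\qquad y=0,1,2,\ldots, \tag{1}
$$
where $a_y=(y!)^{-\nu}$, $Z(\lambda)=\sum_y a_y\lambda^y$, and the rate $\lambda=\lambda(\mu)$ is chosen to give mean $\mu$ (Shmueli et al., 2005; Huang, 2017). The case $\nu=1$ is the Poisson distribution. More generally, we call (1) a *count exponential family* if all $a_y$ are positive and every $\mu>0$ occurs as a mean.

Huang (2020) proved that the CMP distribution is *arbitrarily underdispersed*: as $\nu\to\infty$, it tends to the pmf $(1-|y-\mu|)_+$, which has the least variance among count distributions with mean $\mu$. He proposed this property as a test for generalizations of the Poisson distribution, and the mean-parametrized CMP as the default model for underdispersed counts. One of his arguments was that bounds on $\lambda(\mu)$ make the model faster to compute.

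This note shows how far such computational gains can go. A dataset consists of counts $y_1,\ldots,y_n$ and integer covariate vectors $x_1,\ldots,x_n$, whose dimension is part of the input. The means are $\mu_i=\exp(x_i^\top\beta)$. Omitting the customary factor 2, the deviance and its optimal value are
$$
D_\nu(\beta)=\sum_i d_\nu(y_i,\mu_i),\qquad d_\nu(y,\mu)=\log\frac{p_\nu(y;y)}{p_\nu(y;\mu)},\qquad D_\nu^*=\inf_\beta D_\nu(\beta),
$$
with $p_\nu(0;0)=1$. In particular, $d_1(y,\mu)=y\log(y/\mu)-y+\mu$. Algorithms return rational vectors $\beta$.

**Proposition 1.** *Consider the CMP model with a fixed dispersion $\nu>1$.*

*(i) Every Poisson fit $\tilde\beta$ with $D_1(\tilde\beta)\le D_1^*+1/\nu$ satisfies*
$$
D_\nu(\tilde\beta)\le \nu D_\nu^*+1+2(\nu-1)\sum_i\log(1+y_i).
$$
*Such a fit can be found in polynomial time.*

*(ii) Let $1\le\rho<\nu$ and $A\ge0$. Unless P = NP, no polynomial-time algorithm always returns a $\beta$ with*
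$$
D_\nu(\beta)\le\rho D_\nu^*+A\Big(1+\sum_i y_i\Big). \tag{2}
$$
*This holds even for full-rank designs with an intercept and with counts bounded by a constant depending only on $\nu,\rho,A$.*

Up to these additive terms, the best possible factor is therefore exactly $\nu$, and it is attained by ignoring the underdispersion altogether.

One might hope to do better by estimating $\nu$, or by using another exponential family that passes Huang's test. For any collection $\{p_\nu\}$ of count exponential families, indexed by any set, write
$$
L(\beta)=\inf_\nu\Big\{-\sum_i\log p_\nu(y_i;\mu_i)\Big\},\qquad L^*=\inf_\beta L(\beta).
$$
If the collection is arbitrarily underdispersed, then the saturated likelihood has supremum 1, so $L$ is the deviance with $\nu$ estimated.

**Proposition 2.** *Let $\rho\ge1$ and $A\ge0$. Suppose that for some member of the collection, $K=-\log p_\nu(0;1)$ satisfies*
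$$
K\ge4\quad\text{and}\quad K\ge2\rho(\log K+15)+2A. \tag{3}
$$
*Unless P = NP, no polynomial-time algorithm always returns a $\beta$ with $L(\beta)\le\rho L^*+A$, even for full-rank designs with an intercept and counts in $\{0,1\}$. For an arbitrarily underdispersed collection, this holds for every $\rho$ and $A$.*

The position is different outside exponential families. Let $S_j$ be gamma distributed with shape $j\nu$ and rate $\nu$, with $S_0=0$. Put $U_j(\mu)=E(\mu-S_j)_+$ for $j\ge0$ and $U_{-1}(\mu)=\mu+1$, and define
$$
g_\nu(y;\mu)=U_{y-1}(\mu)-2U_y(\mu)+U_{y+1}(\mu). \tag{4}
$$
This *stationary gamma-count* distribution is the law of the number of events of a stationary gamma renewal process in an interval of length $\mu$ (Cox, 1962). Baker (2018) proposed it for count regression, and Puig et al. (2024) review related mechanisms for underdispersion.

**Proposition 3.** *Let $\nu\ge1$.*

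*(i) Formula (4) is a positive pmf with mean $\mu$. It is Poisson for $\nu=1$. As $\nu\to\infty$ it converges to $(1-|y-\mu|)_+$, and its variance converges to the minimum possible.*

*(ii) For every $y$, the function $\eta\mapsto\log g_\nu(y;e^\eta)$ is strictly concave. Hence, for fixed $\nu$, the regression log-likelihood is concave in $\beta$ for every dataset.*

Part (i) collects elementary properties of a known distribution. The new assertion is part (ii).

It is well known that non-canonical links can destroy concavity (see Wedderburn, 1976; Zhu et al., 2025). We know of no earlier hardness bound or approximation guarantee for CMP regression. Our lower bounds use the hypergraph vertex cover theorem of Dinur et al. (2005). The idea of encoding a covering problem in the fit of a linear predictor comes from work on linear classifiers (Höffgen et al., 1995; Arora et al., 1997).

The proofs of Propositions 1 and 2 rest on three lemmas. The first is a non-asymptotic counterpart of the bounds on the rate in Huang (2020, Lemma 1). All proofs are in the Appendix.

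**Lemma 1.** *For the CMP distribution with $\nu>1$, write $\log\lambda(\mu)=\log\mu+(\nu-1)\psi(\mu)$. Then $\psi$ is non-decreasing and $(\log\mu)_+\le\psi(\mu)\le\log(1+\mu)$.*

**Lemma 2.** *For the CMP distribution with $\nu>1$, every count $y$ and every $\mu>0$,*
$$
d_1(y,\mu)\le d_\nu(y,\mu)\le\nu d_1(y,\mu)+2(\nu-1)\log(1+y). \tag{5}
$$
*If $\mu\le y-1$, then also*
$$
\nu d_1(y,1+\mu)\le d_\nu(y,\mu)\le y\log(y/\mu)+(\nu-1)y\log(1+y). \tag{6}
$$

**Lemma 3.** *If a count exponential family has $p(0;1)=e^{-K}$ with $K\ge4$, then $p(1;1)\ge1-2e^{-K}$, and $p(0;\mu)\ge e^{-3K}$ for all $\mu\le3/2$.*

The lemmas show where the difficulty lies. By (6), fitting a large count $y$ with mean 1 costs about $\nu y\log y$, while fitting it with mean $y^{-k}$ costs at most about $(\nu+k)y\log y$. It can thus be cheaper to abandon a few observations than to underfit many. Choosing which ones to abandon is a covering problem.

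## 2. Practical implications

### 2.1 Four desirable properties, any three of which can be had

Exponential families are attractive because, under regularity conditions, their likelihood estimates a correctly specified mean model consistently even when the distribution is misspecified (Gouriéroux et al., 1984). Table 1 sets this property beside three others.

| Model | Log-linear mean | Count exponential family | Arbitrarily underdispersed | Concave in $\beta$ |
|---|---|---|---|---|
| CMP with log-linear rate (Sellers and Shmueli, 2010) | no | yes | yes | yes |
| Stationary gamma-count | yes | no | yes | yes |
| Poisson | yes | yes | no | yes |
| Mean-parametrized CMP | yes | yes | yes | no |

*Table 1: Properties of four count regression models. For models with a dispersion parameter, all properties except arbitrary underdispersion refer to a fixed $\nu>1$.*

The gamma-count model is not a count exponential family because $g_\nu(2;\mu)$ has order $\mu^{\nu+1}$, rather than $\mu^2$, as $\mu\to0$.

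No model has all four properties. In a count exponential family with variance function $V$, the score for $\eta=\log\mu$ is $(y-\mu)\mu/V(\mu)$. If this is non-increasing in $\mu$ for every $y$, then dividing by $y$ and letting $y\to\infty$ shows that $\mu/V(\mu)$ is non-increasing. Since $\mu/V(\mu)\to1$ as $\mu\to0$, the family is nowhere underdispersed. Propositions 1 and 2 show that this loss of concavity has a computational cost that no choice of optimizer removes, unless P = NP.

### 2.2 Multiple maxima of the likelihood

The CMP maximum likelihood estimate can be non-unique for every $\nu>1$. Take two observations with the same count $y$, covariates $+1$ and $-1$, and no intercept. The log-likelihood $\ell(\beta)$ is even and tends to $-\infty$ as $|\beta|\to\infty$. By (5), $0\le\log Z=d_\nu(0,\mu)\le\nu\mu$. Lemma 1 then gives
$$
\ell(2)-\ell(0)\ge2(1-\log2)(\nu-1)y-\nu(e^2+e^{-2}),
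$$
which is positive when $y\ge13\nu/(\nu-1)$. In that case there are at least two global maxima. For $\nu=2$, the counts $(26,26)$ suffice.

### 2.3 Limits on computation speed

Faster evaluation of $\lambda$ and $Z$ shortens each step of Fisher scoring, but does not affect the lower bounds. On the other hand, Proposition 1 justifies starting from the Poisson fit. For fixed $\nu>1$, any iteration that starts there and never decreases the likelihood keeps the optimal worst-case factor.

Both lower bounds concern worst-case data with many covariates, so they do not conflict with the large-sample theory in Huang (2017). The hard datasets for Proposition 1 fit the model poorly. Those for Proposition 2 are much tamer. The good fit constructed in its proof has all means below $3/2$, and it reproduces all but a fraction $e^{-K}$ of the counts exactly or almost exactly.

## 3. Conclusion

Unless P = NP, the best polynomial-time approximation factor for the deviance of log-linear, mean-parametrized CMP regression with fixed $\nu>1$ is $\nu$, up to the additive terms in Proposition 1. No arbitrarily underdispersed collection of count exponential families admits a constant factor when its dispersion is estimated. The stationary gamma-count distribution passes the same underdispersion test and keeps a concave log-likelihood, at the price of the exponential family structure.

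We leave open whether a different algorithm can reduce the additive term in Proposition 1(i) to a constant, and whether hardness persists when the counts are drawn from the model.

## Appendix A. Proofs of Lemmas 1–3

Write $\theta(\mu)=\log\lambda(\mu)$. In any count exponential family, $\theta$ is increasing, $d\log Z/d\theta=\mu$, and $Y$ is stochastically increasing in $\mu$. In particular, $p(0;\mu)$ is decreasing.

*Proof of Lemma 1.* The recursion $y^\nu p_\nu(y;\mu)=\lambda p_\nu(y-1;\mu)$ gives the known identities
$$
\lambda=EY^\nu,\qquad \mu/\lambda=E(Y+1)^{1-\nu}
$$
(Shmueli et al., 2005; Daly and Gaunt, 2016). By Jensen's inequality, the first gives $\lambda\ge\mu^\nu$. The function $(y+1)^{1-\nu}$ is convex, decreasing and at most 1. So the second identity gives $(1+\mu)^{1-\nu}\le\mu/\lambda\le1$ and shows that $\mu/\lambda$ is non-increasing. Taking logarithms proves the lemma. ∎

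*Proof of Lemma 2.* Integrating $\partial_\mu\log p_\nu(y;\mu)=(y-\mu)\theta'(\mu)$ by parts gives
$$
d_\nu(y,\mu)=\int_y^\mu\{\theta(\mu)-\theta(t)\}\,dt. \tag{7}
$$
This includes $y=0$, because $t\theta(t)\to0$ as $t\to0$ by Lemma 1. Therefore
$$
d_\nu=d_1+(\nu-1)I,\qquad I=\int_y^\mu\{\psi(\mu)-\psi(t)\}\,dt\ge0.
$$
For (5), it remains to show that $I\le d_1+2\log(1+y)$. Put $r(t)=\psi(t)-\log t$, so that $0\le r(t)\le\log(1+1/t)$ and
$$
I-d_1=\int_y^\mu\{r(\mu)-r(t)\}\,dt.
$$

If $1\le y\le\mu$, this is at most $\mu\log(1+1/\mu)\le1\le2\log(1+y)$.

If $\mu<y$, it is at most
$$
\int_0^y\log(1+1/t)\,dt=\log(1+y)+y\log(1+1/y)\le2\log(1+y).
$$
The last step is an equality for $y=1$, and follows from $1\le\log3$ for $y\ge2$.

If $y=0$, Lemma 1 gives $I\le\mu\log(1+\mu)-\int_0^\mu(\log t)_+\,dt$. For $\mu\le1$ the right side is at most $\mu$. For $\mu>1$ it equals $\mu\log(1+1/\mu)+\mu-1\le\mu$. Since $d_1(0,\mu)=\mu$, this proves (5).

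Now let $\mu\le y-1$. By (7), $d_\nu=\int_\mu^y\{\theta(t)-\theta(\mu)\}\,dt$, with a non-negative integrand. Restricting the integral to $[1+\mu,y]$, and using $\theta(t)\ge\nu\log t$ and $\theta(\mu)\le\nu\log(1+\mu)$, gives the lower bound in (6). The upper bound follows from $d_\nu\le y\{\theta(y)-\theta(\mu)\}$ and Lemma 1. ∎

*Proof of Lemma 3.* Write $\pi_y=p(y;1)$. Since the mean is 1,
$$
\sum_{y\ge2}(y-1)\pi_y=\pi_0=e^{-K},
$$
and so $\pi_1\ge1-2e^{-K}$. Let $s=\lambda(3/2)/\lambda(1)>1$. The mean constraint at $3/2$, together with $y-3/2\ge(y-1)/2$ for $y\ge2$, gives
$$
\frac{s^2e^{-K}}2\le\sum_{y\ge2}\Big(y-\frac32\Big)\pi_ys^y=\frac32\pi_0+\frac12\pi_1s\le\frac32s.
$$
Hence $s\le3e^K$. As the mean moves from 1 to $3/2$, we have $d\log Z/d\theta\le3/2$, so $\log Z$ increases by at most $\frac32\log s$. Thus
$$
-\log p(0;3/2)\le K+\tfrac32(K+\log3)\le3K.
$$
Monotonicity of $p(0;\mu)$ completes the proof. ∎

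## Appendix B. Proof of Proposition 1

A $k$-uniform hypergraph has $m$ vertices and $h$ edges, each edge being a set of $k$ vertices. A *cover* is a set of vertices that meets every edge. We use the following form of the main theorem of Dinur et al. (2005; see "Location of the gap" in Section 1, and Section 4).

**Result 1.** *For each $k\ge3$ and each sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $k$-uniform hypergraphs having a cover of size at most $(\frac1{k-1}+\varepsilon)m$ from those whose covers all have size at least $(1-\varepsilon)m$.*

For $k\ge4$, call a hypergraph *light* if it has a cover of size at most $m/(k-2)$. Call a cover *small* if it has fewer than $(1-1/k)m$ vertices. A proposed small cover can be checked in polynomial time. Hence, by Result 1, a polynomial-time algorithm that finds a small cover in every light hypergraph would imply P = NP.

*Proof of (i).* The lower bound in (5) gives $D_1^*\le D_\nu^*$. The upper bound gives
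$$
D_\nu(\tilde\beta)\le\nu D_1(\tilde\beta)+2(\nu-1)\sum_i\log(1+y_i),
$$
and the stated inequality follows.

Finding $\tilde\beta$ is a standard convex problem. We record why a polynomial bound holds even if $D_1^*$ is not attained. Let $s$ be the input length, and take a near-minimizer with $D_1(\beta)\le D_1(0)$. Its linear predictors are at most $\mathrm{poly}(s)$, and those with $y_i>0$ are at least $-B$, for a sufficiently large $B=2^{\mathrm{poly}(s)}$. Confine each predictor below $-B$ to $(-\infty,-B]$, and each other predictor to a dyadic interval of length $2^{-\mathrm{poly}(s)}$ containing it.

These constraints define a non-empty polyhedron of near-minimizers with polynomial description length. It therefore contains a point of norm at most $2^{\mathrm{poly}(s)}$. The ellipsoid method (Grötschel et al., 1988), applied in a ball of this size with the predictors capped at $\mathrm{poly}(s)$, finds $\tilde\beta$ in polynomial time. ∎

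*Proof of (ii).* Suppose that a polynomial-time algorithm achieves (2). Since $\rho<\nu$, we can fix $k\ge4$ such that
$$
\kappa:=\rho\,\frac{k+\nu}{k-2}<\nu\Big(1-\frac1k\Big). \tag{8}
$$
Let $y$ be a large integer, depending only on $\nu,\rho,A,k$. Below, $o(1)$ refers to $y\to\infty$ and is uniform over hypergraphs.

Given a $k$-uniform hypergraph, take an intercept $\beta_0$ and one coefficient $\beta_v$ for each vertex $v$. Put $M=y+m+h$ and form the following dataset.

| Observations | Count | Linear predictor |
|---|---|---|
| $my$ baseline observations | $1$ | $\beta_0$ |
| one for each vertex $v$ | $y$ | $\beta_0+\beta_v$ |
| one for each edge $T$ | $0$ | $\beta_0+M\sum_{v\in T}\beta_v$ |

The dataset has polynomial size, its design has full column rank, and $\sum_i y_i=2my$.

*A light hypergraph gives a good fit.* Let $C$ be a cover with $|C|\le m/(k-2)$. Set $\beta_0=0$, $\beta_v=-k\log y$ for $v\in C$, and $\beta_v=\log y$ otherwise. The baseline observations and the vertices outside $C$ then have zero deviance. By (6), each vertex in $C$ contributes at most $(k+\nu+o(1))y\log y$.

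Every edge meets $C$, so $\sum_{v\in T}\beta_v\le-\log y$. By (5), the edges together contribute at most $\nu hy^{-M}\le\nu$. Thus
$$
D_\nu^*\le\Big(\frac{k+\nu}{k-2}+o(1)\Big)my\log y.
$$
For large $y$, the vector $\beta$ returned by the algorithm therefore satisfies
$$
D_\nu(\beta)\le(\kappa+o(1))\,my\log y\le\nu my\log y. \tag{9}
$$

*The returned fit gives a small cover.* All terms of $D_\nu$ are non-negative, and $d_\nu\ge d_1$. Applying (9) to the baseline observations gives $e^{\beta_0}-1-\beta_0\le\nu\log y$. Since $\beta_0\le e^{\beta_0}/2$, it follows that
$$
\beta_0\ge-1-\nu\log y,\qquad e^{\beta_0}\le2+2\nu\log y. \tag{10}
$$
By (9) again, each edge observation has mean at most $\nu my\log y$. Hence, for large $y$,
$$
M\sum_{v\in T}\beta_v\le\log(\nu my\log y)+1+\nu\log y\le m+y\le M.
$$
So every edge contains a vertex with $\beta_v\le1$, and $S=\{v:\beta_v\le1\}$ is a cover.

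By (10), each $v\in S$ has fitted mean $\mu_v\le e(2+2\nu\log y)$, which is at most $y-1$ for large $y$. By (6), its deviance is at least
$$
\nu y\Big(\log\frac{y}{1+\mu_v}-1\Big)\ge(\nu-o(1))\,y\log y.
$$
Comparison with (9) gives $|S|\le(\kappa/\nu+o(1))m$. By (8), $S$ is a small cover once the constant $y$ is large enough. It is read off from $\beta$ in polynomial time, so P = NP. ∎

## Appendix C. Proof of Proposition 2

Fix a member of the collection that satisfies (3), and put $k=\lceil K\rceil+2\le2K$. Given a $k$-uniform hypergraph, let $N=\lceil e^K\rceil m$ and $M=3k(h+1)$, and form the following dataset.

| Observations | Count | Linear predictor |
|---|---|---|
| $N$ baseline observations | $1$ | $\beta_0$ |
| one for each vertex $v$ | $0$ | $\beta_0-\beta_v$ |
| $m$ for each edge $T$ | $0$ | $\beta_0+M\sum_{v\in T}\beta_v$ |

Since $K$ is a constant, the dataset has polynomial size. Its design has full column rank.

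*A light hypergraph gives a good fit.* Let $C$ be a cover with $|C|\le m/(k-2)\le m/K$, and let $\delta=1/(3k)$. Use the fixed member, with $\beta_0=0$, $\beta_v=-1/3$ for $v\in C$, and $\beta_v=\delta$ otherwise. We bound the negative log-likelihood using Markov's inequality $p(0;\mu)\ge1-\mu$, and $-\log(1-t)\le2t$ for $0\le t\le1/2$.

- By Lemma 3, the baseline observations contribute at most $4e^{-K}N\le8m$.
- The vertices in $C$ have mean $e^{1/3}<3/2$. By Lemma 3, they contribute at most $3K|C|\le3m$.
- The other vertices have mean $e^{-\delta}\le1-\delta/2$. They contribute at most $m\log(6k)\le m\log(12K)$.
- Each edge has $\sum_{v\in T}\beta_v\le-\delta$, so its observations have mean at most $e^{-h-1}$. The edges contribute at most $2mhe^{-h-1}\le m$.

Therefore $L^*\le m(\log K+15)$. By (3), any $\beta$ with $L(\beta)\le\rho L^*+A$ satisfies
$$
L(\beta)\le mK/2. \tag{11}
$$

*Such a fit gives a small cover.* Let $S=\{v:\beta_v\le0\}$, and suppose that $S$ is not a small cover. If $S$ misses an edge, the $m$ observations for that edge have mean above $e^{\beta_0}$. Otherwise $|S|\ge(1-1/k)m\ge m/2$, and the vertex observations in $S$ have mean at least $e^{\beta_0}$. In both cases, at least $m/2$ zero counts have mean at least $e^{\beta_0}$.

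Now take *any* member of the collection, and write $u=p_\nu(0;e^{\beta_0})$. Each of these zero counts has probability at most $u$. Each baseline count has probability at most $1-u\le e^{-u}$. The negative log-likelihood is thus at least
$$
\frac m2\log\frac1u+Nu\ge\frac m2\Big(\log\frac1u+e^Ku\Big)\ge\frac m2(K+1),
$$
because the expression in parentheses is minimized at $u=e^{-K}$. This bound is the same for all members, so it contradicts (11).

Hence $S$ is a small cover, and a polynomial-time algorithm with the stated guarantee implies P = NP. Finally, an arbitrarily underdispersed collection has $\inf_\nu p_\nu(0;1)=0$, so (3) can be met for every $\rho$ and $A$. ∎

## Appendix D. Proof of Proposition 3

*Proof of (i).* We have $g_\nu(0;\mu)=E(S_1-\mu)_+>0$. For $y\ge1$, let $W=\mu-S_{y-1}$, and let $X,X'$ be copies of $S_1$, with $W,X,X'$ independent. Then
$$
g_\nu(y;\mu)=E\{W_+-(W-X)_+-(W-X')_++(W-X-X')_+\}.
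$$
The integrand is non-negative by convexity. It is positive on the event $0<W<\min(X,X')$, which has positive probability.

For $j\ge0$ and $\nu\ge1$,
$$
U_j(\mu)\le Ee^{\mu-S_j}=e^\mu(1+1/\nu)^{-j\nu}\le e^\mu2^{-j}. \tag{12}
$$
Telescoping now shows that (4) sums to $U_{-1}-U_0=1$, and that $E(Y-j)_+=U_j$ for $j\ge0$. In particular, $EY=\mu$ and $EY(Y-1)=2\sum_{j\ge1}U_j$.

If $\nu=1$ and $Y'$ is Poisson with mean $\mu$, then $U_j$ and $E(Y'-j)_+$ both vanish at $\mu=0$ and have the same derivative, $P(S_j\le\mu)=P(Y'\ge j)$. So $g_1$ is the Poisson pmf.

As $\nu\to\infty$, $S_j\to j$ in mean square, and so $U_j\to(\mu-j)_+$. This gives the limit of the pmf. Convergence of the variance follows from (12) by dominated convergence. ∎

Part (ii) uses Laguerre's extension of Descartes' rule of signs (see Jameson, 2006).

**Result 2.** *Let $\alpha_1<\cdots<\alpha_l$ be real numbers, and let $b_1,\ldots,b_l$ be real and not all zero. The number of positive zeros of $\sum_i b_ix^{\alpha_i}$ is at most the number of sign changes in $b_1,\ldots,b_l$, ignoring zero terms.*

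*Proof of (ii).* The Poisson case is immediate, so let $\nu>1$. Fix $y$ and put $G(x)=\nu g_\nu(y;x/\nu)$. Writing $f_a(x)=x^{a-1}e^{-x}/\Gamma(a)$, we have
$$
G''(x)=\sum_{j\in J}w_jf_{j\nu}(x),\qquad x>0,
$$
where $(w_{y-1},w_y,w_{y+1})=(1,-2,1)$ and $J=\{y-1,y,y+1\}\cap\{1,2,\ldots\}$. Note that $|J|=\min(y+1,3)$.

For a real number $c$, let $Q=xG'-cG$. We claim that $Q$ has at most one positive zero. Its first derivative is $Q'=xG''+(1-c)G'$. Since $xf_a'=(a-1-x)f_a$,
$$
e^xQ''(x)=\sum_{j\in J}\frac{w_j}{\Gamma(j\nu)}\big\{(j\nu+1-c)x^{j\nu-1}-x^{j\nu}\big\}.
$$
Because $\nu>1$, the exponents increase strictly in the order written. The coefficients of the powers $x^{j\nu}$ alternate in sign. Between two consecutive such coefficients there is exactly one sign change, whatever the single intervening coefficient is. There is at most one further sign change, at the start. By Result 2, $Q''$ has at most $|J|$ positive zeros.

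Next consider the endpoints. For $j\ge1$ we have $U_j(\mu)=\mu-j+E(S_j-\mu)_+$, and for $j=-1,0$ we have $U_j(\mu)=\mu-j$. The linear parts cancel in (4), so $G$, $G'$ and $G''$ decay exponentially. Hence $Q$ and $Q'$ tend to 0 at infinity. If $y\ge1$, then $G(0+)=0$ and $G'$ is bounded, so $Q(0+)=0$. If $y\ge2$, then also $G'(0+)=0$ and $G''$ is bounded, so $Q'(0+)=0$.

Suppose that $Q$ has two distinct positive zeros. Apply Rolle's theorem twice, counting the zeros at the endpoints. This gives at least 2, 3 or 4 positive zeros of $Q''$, according as $y=0$, $y=1$ or $y\ge2$. In each case that is $|J|+1$ zeros, a contradiction. This proves the claim.

The continuous function $xG'(x)/G(x)$ therefore takes each value at most once, and so it is strictly monotone. At $x=\nu e^\eta$ it equals the derivative of $\log g_\nu(y;e^\eta)$ with respect to $\eta$. That function is thus strictly convex or strictly concave on $\mathbb R$. It is bounded above by 0, which rules out strict convexity. ∎
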